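# Invariance Properties of the Fisher Kernel

Claude

*Autonomous unpublished manuscript*

A Fisher kernel is built by fitting a density model and differentiating it at the fitted parameter. This letter asks for which models the fit is irrelevant, in the sense that the kernel offers the same linear decision rules at every parameter value. We answer this question for analytic models on connected sample spaces. When the score varies with the data in at least two directions, the rules are invariant exactly for Amari's α-families. In every other such model, almost every rule is lost at almost every other parameter value. For scalar data there is exactly one further invariant class, the Chebyshev families. We then compute the classification error that the fit imposes on every subsequent linear classifier. Its leading term is a curvature of the model measured on the decision boundary, and it shows when unlabeled data improve the available rules.

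## 1 Introduction

The Fisher kernel (Jaakkola & Haussler, 1999) turns a probabilistic model $q(x\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, into the feature vector

$$f_\theta(x)=\nabla_\theta\log q(x\mid\theta).\tag{1.1}$$

It is used in two steps. First $\theta$ is estimated from $n$ labeled and $m$ unlabeled inputs, and then a rule $\operatorname{sign}(w^\top f_{\hat\theta}(x)+b)$ is trained on the labels.

Tsuda, Akaho, Kawanabe, and Müller (2004) analyzed this procedure in the realizable case, where the input density is $p(x)=q(x\mid\theta^*)$ and

$$P(y=+1\mid x)-P(y=-1\mid x)=w^{*\top}f_{\theta^*}(x)+b^*.\tag{1.2}$$

Their learning curve improves with $m$ for every model. However, it measures the Kullback-Leibler error of the joint distribution, which includes the error of the density estimate itself. It does not tell us whether a better $\hat\theta$ makes a better classifier available. This suggests a more basic question. *For which models does the first step have no effect on the set of rules from which the second step chooses?*

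Exponential families are the familiar example, since their scores are sufficient statistics up to an affine map. We show that the full answer consists of the α-families of information geometry (theorem 1) and, for scalar data, the Chebyshev families (theorem 2). For instance, the fit is irrelevant for Student distributions in any dimension and for mixtures of unit gaussians on the line, but it matters for the same mixtures in the plane. We also derive the learning curve of the error left by the first step (theorems 3 and 4).

We know of no earlier treatment of this question, but several results are close. Liu, Zhu, and Belkin (2020) showed that a tangent kernel is constant exactly when the model is linear in its parameters. Our requirement is much weaker, because only signs must be preserved. Amari and Nagaoka (2000, section 2.6) characterized α-families as the autoparallel submanifolds of a given α-connection (see also Nagaoka, 2017). Here no connection is given, and both the connection and the constancy of α must be deduced. It is also known that sufficiently rich incidence data determine a configuration up to a projective map. This holds for planar measures whose support has an interior (Goaoc, Hubard, de Joannis de Verclos, Sereni, & Volec, 2018) and for webs of $d+2$ families of hyperplanes (Blaschke & Bol, 1938; Pirio, 2009). We borrow the viewpoint of web geometry. The additional fact that the score is a gradient allows us to work with $d+1$ families when $d\ge3$ and to identify the model itself.

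## 2 Invariance Conditions

Let $\mathcal X$ be a connected real-analytic Riemannian manifold without boundary, such as a domain in a Euclidean space or a sphere. Let $\Theta$ be open and connected, and let $q$ be positive and analytic in $(x,\theta)$. Put

$$F_\theta(x)=\begin{pmatrix}1\\ f_\theta(x)\end{pmatrix},\qquad H_\theta(x)=\begin{pmatrix}0&0\\0&\nabla^2_\theta\log q(x\mid\theta)\end{pmatrix},\qquad a=\begin{pmatrix}b\\ w\end{pmatrix}.$$

Denote by $V_\theta$ the space of functions $a^\top F_\theta$. We assume that it has dimension $d+1$ for every $\theta$, as it does in a regular model with nonsingular Fisher information. A displacement $v$ of $\theta$ is identified with $(0,v^\top)^\top$, so the derivative of $F_\theta$ along $v$ is $H_\theta v$. The subscript $\theta$ is dropped when it is fixed. We often use the fact that an analytic function on a connected manifold vanishes either identically or only on a null set.

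The set of linear rules is

$$\mathcal C_\theta=\{\operatorname{sign}g\mid g\in V_\theta,\ g\neq0\},\tag{2.1}$$

where $\operatorname{sign}0=0$. We call the model *invariant* if $\mathcal C_\theta$ does not depend on $\theta$.

**2.1 Two Invariant Classes.** Let $\kappa=(1-\alpha)/2$. For $\kappa\ne0$, the model is an *α-family* if all the functions $q(\cdot\mid\theta)^\kappa$ lie in one linear space $W$ of dimension $d+1$. For $\kappa=0$, the space $W$ must instead contain the constants and all differences $\log q(\cdot\mid\theta)-\log q(\cdot\mid\theta')$. Thus $\alpha=1$ gives exponential families and $\alpha=-1$ gives mixture families.

The model is a *Chebyshev family* if $\mathcal X$ is an open interval or a circle and, for every $\theta$, each nonzero member of $V_\theta$ has at most $d$ distinct zeros.

**Lemma 1.** *The α-families and the Chebyshev families are invariant.*

**Proof.** In an α-family, differentiation in $\theta$ gives $q^\kappa V_\theta\subset W$, and equality follows from the dimensions. Since $q^\kappa>0$, the rules are the signs of the nonzero members of $W$.

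In a Chebyshev family, a nonzero function with $j$ zeros at which it changes sign and $l$ other zeros satisfies

$$j+2l\le d\tag{2.2}$$

(Karlin & Studden, 1966, theorem I.4.2). It suffices to show that every sign pattern obeying this bound, with $j$ even on the circle, occurs in $V_\theta$.

Add auxiliary zeros of the second kind to the pattern until $j+2l\in\{d-1,d\}$. Replace each zero $z$ of the second kind by the pair $z,z+\epsilon$. If this gives only $d-1$ points, add one that tends to an end of the interval as $\epsilon\to0$. Some nonzero member of $V_\theta$ vanishes at any $d$ given points, and by equation 2.2 it changes sign at each of them. In particular, $d$ is even on the circle, and no extra point is needed there.

Normalize these functions and take a subsequential limit. Up to an overall sign, the limit is a nonzero function that vanishes at the prescribed points and weakly has the prescribed signs. A further zero would violate equation 2.2. The sum of two such limits, constructed with disjoint auxiliary zeros, has the original pattern. ∎

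**2.2 Deriving Necessary Conditions.** Fix $\theta$ and write $B_a=\{x\mid a^\top F(x)=0\}$ for the decision boundary. We use the following terms.

- The vector $a$ is *regular* if $B_a$ is nonempty and $\nabla_x(a^\top F)\ne0$ on it.
- It has *$k$ crossings* if $B_a$ contains $k$ points with distinct scores at which $\nabla_x(a^\top F)\neq0$.
- It is *full* if $F(B_a)$ spans the hyperplane $a^\perp$.
- It is *flat* if there is a matrix $C(a)$ such that

$$H(x)a=C(a)F(x),\qquad x\in B_a.\tag{2.3}$$

Flatness says that the motion of the boundary caused by changing $\theta$ can be undone to first order by changing $a$.

**Lemma 2.** *If $a$ is full and not flat, then for almost every $\theta'$ no nonzero member of $V_{\theta'}$ vanishes on $B_a$.*

**Proof.** Choose $x_1,\dots,x_d\in B_a$ such that the $F(x_i)$ form a basis of $a^\perp$. Since $a$ is not flat, there is $x_0\in B_a$ with

$$F(x_0)=\sum_ic_iF(x_i),\qquad u:=\Big(H(x_0)-\sum_ic_iH(x_i)\Big)a\ne0.$$

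At $\theta'=\theta$, the derivative of $\det[F_{\theta'}(x_0),\dots,F_{\theta'}(x_d)]$ along $v$ is a nonzero multiple of $u^\top v$. The first entry of $u$ is zero, so this is nonzero for some $v$. Hence the determinant is nonzero for almost every $\theta'$. ∎

Now consider the condition that, for some number $\kappa$,

$$\text{every entry of } H_\theta+\kappa F_\theta F_\theta^\top\text{ belongs to }V_\theta.\tag{2.4}$$

This says that the α-embedding curvature vanishes at $\theta$ for some α. It makes every $a$ flat, because $Ha=(H+\kappa FF^\top)a$ on $B_a$. The main step of this letter is the converse.

**Lemma 3.** *Fix $\theta$ and let $d\ge2$.*

*(i) Almost every $a$ with $d$ crossings is full.*

*(ii) If the flat vectors with $\max(d+1,4)$ crossings do not form a null set, then condition 2.4 holds.*

*(iii) Condition 2.4 also holds if $d=2$, some vector has three crossings, and equation 2.3 holds for all $a$ with $C(a)$ linear in $a$.*

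The proof is given in appendix A. The number $\kappa$ could still vary with $\theta$. The next lemma, an analog of Schur's lemma in Riemannian geometry, excludes this.

**Lemma 4.** *Let $d\ge2$. If condition 2.4 holds on a set of $\theta$ that is not null, then it holds for all $\theta$ with a unique and constant $\kappa$, and the model is an α-family with $\alpha=1-2\kappa$.*

**Proof.** Note first that $gV_\theta\subset V_\theta$ forces $g$ to be constant. Indeed, the powers of $g$ are then linearly dependent, so the continuous function $g$ takes finitely many values.

It follows that $FF^\top$ is not in the space of matrices with entries in $V_\theta$. Condition 2.4 therefore says that $H$ lies in the span of a list of matrix functions that are linearly independent for every $\theta$. This is expressed by the vanishing of determinants of point evaluations, which are analytic in $\theta$. Hence it holds for all $\theta$, with unique analytic coefficients.

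Write $\partial_jf_i=L_{ij}-\kappa f_if_j$, where $\partial_j=\partial/\partial\theta_j$ and $L_{ij}=L_{ji}\in V_\theta$. Modulo $V_\theta$, we have $\partial_kL_{ij}\equiv-\kappa L_{ij}f_k$, and so

$$\partial_k\partial_jf_i\equiv2\kappa^2f_if_jf_k-\kappa(L_{ij}f_k+L_{ik}f_j+L_{jk}f_i)-(\partial_k\kappa)f_if_j.$$

Symmetry in $j$ and $k$ shows that $g=(\partial_k\kappa)f_j-(\partial_j\kappa)f_k$ satisfies $gV_\theta\subset V_\theta$. Thus $g$ is constant, and taking $j\neq k$ gives $\nabla_\theta\kappa=0$.

Now $\partial_jq^\kappa=\kappa q^\kappa f_j$ and $\partial_j(q^\kappa f_i)=q^\kappa L_{ij}$. So $q^\kappa F$ solves a linear differential system in $\theta$ whose coefficients do not involve $x$, and $W=q^\kappa V_\theta$ is independent of $\theta$. This space contains $q^\kappa$. If $\kappa=0$, it contains all the scores, and integrating them along a path gives the differences of log densities. ∎

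## 3 Characterization Results

We call the model *multivariate* if the map $x\mapsto f_\theta(x)$ has rank at least two at some $(x,\theta)$. By analyticity, this then holds for almost every $\theta$ at almost every $x$.

**Lemma 5.** *Fix $\theta$ such that $f_\theta$ has rank at least two somewhere. Almost every $a$ with $B_a\ne\emptyset$ is regular and full. If condition 2.4 fails, almost every such $a$ is not flat.*

**Proof.** Let $Z$ be the null set on which the rank is less than two, and fix $w\ne0$. By Sard's theorem and the coarea formula, for almost every $b$ the boundary $B_a$ is either empty or a regular hypersurface that meets $Z$ in a set of surface measure zero. At a point outside $Z$, the restriction of $f$ to this hypersurface has a nonzero differential. Hence $a$ has arbitrarily many crossings, and lemma 3 applies. ∎

**Theorem 1.** *A multivariate model is invariant if and only if it is an α-family. If it is not an α-family, then for almost every $\theta$, almost every $a$ with $B_a\neq\emptyset$, and almost every $\theta'$, the rule $\operatorname{sign}(a^\top F_\theta)$ differs from each member of $\mathcal C_{\theta'}$ on a set of positive measure.*

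**Proof.** In view of lemma 1, it suffices to prove the second statement. By lemma 4, condition 2.4 fails for almost every $\theta$. By lemma 5, almost every $a$ in question is then regular, full, and not flat. Since $a^\top F_\theta$ changes sign across $B_a$, a continuous function with the same sign almost everywhere must vanish on $B_a$. Lemma 2 excludes this for almost every $\theta'$. ∎

Tsuda et al. (2004) remarked that conditions for Bayes optimality would be of interest. Theorem 1 gives such conditions when the kernel is built at a wrong parameter value, as may happen when the unlabeled data come from another population. In an α-family, the Bayes rule of every realizable problem is available at every parameter value. In any other multivariate model, the Bayes rule of a generic realizable problem with a nonempty decision boundary is available at almost none.

**Theorem 2.** *Let $\mathcal X$ be an open interval or a circle, and assume that distinct points have nonproportional likelihood functions. Then the model is invariant if and only if it is an α-family or a Chebyshev family.*

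**Proof.** Sufficiency is lemma 1. Assume invariance. If $f_\theta(x)=f_\theta(x')$ for one $\theta$, no rule separates $x$ from $x'$. The equality then holds for all $\theta$, and the two likelihood functions are proportional. Hence each $f_\theta$ is injective. For $d=1$, this is the Chebyshev property.

Let $d\ge2$, and suppose that the model is not a Chebyshev family. By invariance, every $V_\theta$ contains a nonzero $g$ with $d+1$ zeros. Among these, let $j$ be sign changes, $l_+$ local minima, and $l_-$ local maxima. We may assume $l_+\ge l_-$. For a small regular value $\epsilon>0$, the function $g-\epsilon$ has at least $j+2l_+\ge d+1$ simple zeros.

Thus, at each $\theta$, a nonempty open set of vectors has $d+1$ crossings. Almost all of them are full by lemma 3(i), and hence flat by lemma 2. If $d\ge3$, lemmas 3(ii) and 4 show that the model is an α-family. The case $d=2$ is completed in appendix B. ∎

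**Example 1.** For Student distributions on $\mathbb R^k$ with fixed degrees of freedom $\nu$ and free location and scatter, $q^{-2/(\nu+k)}$ is a quadratic polynomial. These polynomials form a space of dimension $d+1$, so the model is invariant.

**Example 2.** Consider mixtures of $K\ge2$ unit gaussians on $\mathbb R^k$, with free weights and free distinct means $\mu_j$. The space $e^{|x|^2/2}qV_\theta$ consists of the sums $\sum_jA_j(x)e^{\mu_j^\top x}$ with affine $A_j$.

For $k=1$, Rolle's theorem shows that a nonzero sum has at most $2K-1=d$ zeros, so the model is invariant. For $k\ge2$, the model is multivariate, because $V_\theta$ contains the coordinates of $x$. It is not an α-family. If $\kappa\neq0$, translates of $q^\kappa$ along a line have different growth rates and are linearly independent. If $\kappa=0$, repeated differentiation of $\log q$ in one weight produces all powers of a nonconstant function. Hence the model is not invariant.

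**Example 3.** Let an object consist of $J\ge2$ independent descriptors from a model with $d\ge2$, as in the Fisher vectors of Perronnin and Dance (2007). Its score is $\sum_jf(x_j)$. This has rank at least two somewhere, since the $x$-derivatives of $f$ span $\mathbb R^d$. Condition 2.4 requires the cross term $2\kappa f_1(x_1)f_1(x_2)$ to be additive in $x_1$ and $x_2$, which forces $\kappa=0$. So the model is invariant exactly when the descriptor model is an exponential family. This is a multiparameter relative of the characterization by monotone likelihood ratios due to Borges and Pfanzagl (1963).

## 4 Generalization Errors

We now measure the cost of a failure of invariance. In this section $\mathcal X$ is compact and equation 1.2 holds. Write $g^*=a^{*\top}F_{\theta^*}$ and $B=B_{a^*}$, and assume that $a^*$ is regular and full. Every $a^*$ with $|g^*|\le1$ defines a realizable problem, so lemma 5 shows that the assumption is generic in multivariate models when $B\ne\emptyset$.

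Let $r=m/n$ be fixed, and let $U$ be the Fisher information of $q$ at $\theta^*$. We assume the usual behavior of the maximum likelihood estimator: $\sqrt{n+m}\,(\hat\theta-\theta^*)$ converges in distribution to $\mathcal N(0,U^{-1})$ and has bounded third absolute moments.

**4.1 Error Left by the First Step.** If the zero set of $g$ is null, the error probability of $\operatorname{sign}g$ exceeds the Bayes error by

$$\mathcal E(g)=\int_{gg^*<0}|g^*(x)|\,p(x)\,dx.$$

Define

$$\Delta(\theta)=\inf_{a\ne0}\mathcal E(a^\top F_\theta).\tag{4.1}$$

Every linear classifier built on $f_{\hat\theta}$ has excess error at least $\Delta(\hat\theta)$, whatever loss or regularizer is used to train it.

Let $d\sigma=p\,dS/|\nabla_xg^*|$, where $dS$ is surface measure on $B$. With $F$ and $H$ evaluated at $\theta^*$, define a positive semidefinite $d\times d$ matrix $M$ by

$$v^\top Mv=\min_{c\in\mathbb R^{d+1}}\int_B\big(a^{*\top}H(x)v-c^\top F(x)\big)^2d\sigma(x).\tag{4.2}$$

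**Theorem 3.** *The expected error left by the first step is*

$$\mathbb E[\Delta(\hat\theta)]=\frac1{2n(1+r)}\operatorname{tr}(MU^{-1})+o(n^{-1}).\tag{4.3}$$

**Proof.** We begin with a boundary expansion of a standard kind (cf. O'Neill, 1980). Let $h$ have small $C^1$ norm $\eta$. The signs of $g^*$ and $g^*+h$ can differ only where $|g^*|\le\eta$. There we use coordinates $(s,z)$ with $s=g^*$ and $z\in B$, in which $p\,dx=(1+O(s))\,ds\,d\sigma(z)$. The function $s+h$ increases in $s$ and vanishes at $s=-h(0,z)+O(\eta^2)$. Integrating $|s|$ between zero and this point gives

$$\mathcal E(g^*+h)=\frac12\int_Bh^2\,d\sigma+O(\eta^3).\tag{4.4}$$

By dominated convergence, $\mathcal E(a^\top F_\theta)$ is continuous in $(a,\theta)$ for $a\ne0$. The infimum in equation 4.1 is therefore attained on the unit sphere. Since $a^*$ is regular and full, the only minimizers at $\theta^*$ are its positive multiples. A minimizer at $\theta^*+v$ can thus be scaled to $a^*-c$, where $c\perp a^*$ and $c\to0$ as $v\to0$.

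Equation 4.4 gives

$$\mathcal E\big((a^*-c)^\top F_{\theta^*+v}\big)=\frac12\int_B(a^{*\top}Hv-c^\top F)^2d\sigma+O\big((|c|+|v|)^3\big).$$

Fullness makes $\int_B(c^\top F)^2d\sigma$ positive definite for $c\perp a^*$. Comparison with $c=0$ shows that the minimizer has $c=O(|v|)$. The minimizer in equation 4.2 can also be taken to be $O(|v|)$. Hence

$$\Delta(\theta^*+v)=\tfrac12v^\top Mv+O(|v|^3).$$

This bound holds globally because $\Delta\le1$, and taking expectations proves the theorem. ∎

**4.2 Effect of Unlabeled Data.** In equation 4.3, unlabeled data act through the factor $1/(1+r)$. We can now say when the coefficient of this factor vanishes.

**Theorem 4.** *Let the model be multivariate. If it is an α-family, then $\Delta(\theta)=0$ for every $\theta$ and every realizable problem. Otherwise, $\operatorname{tr}(MU^{-1})>0$ for almost every $\theta^*$ and almost every realizable $a^*$ with a nonempty boundary.*

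**Proof.** The first statement is lemma 1. The integrand in equation 4.2 is continuous and $\sigma$ has full support on $B$, so $M=0$ exactly when $a^*$ is flat. The second statement now follows from lemmas 4 and 5. ∎

Thus, for generic problems, the error left by the first step is either exactly zero or of order $1/(n+m)$.

For comparison, the joint error found by Tsuda et al. (2004) has $\operatorname{tr}(G^EU^{-1})$ as the coefficient of $1/(2n(1+r))$, where $G^E$ is the effective Fisher information. When $|g^*|<1$, a label with mean $g^*$ carries information $1/(1-g^{*2})$ about that mean. The Schur complement defining $G^E$ therefore satisfies

$$v^\top G^Ev=v^\top Uv+\min_c\int\frac{(a^{*\top}Hv-c^\top F)^2}{1-g^{*2}}\,p\,dx.\tag{4.5}$$

Their coefficient is always at least $d$. In equation 4.2, the term $v^\top Uv$ is absent, and the same least-squares residual is measured only on the decision boundary. There $F^\top a^*=0$, so $H$ cannot be distinguished from $H+\kappa FF^\top$. This explains why every value of α appears in our results.

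**Remark.** A particular loss need not select the best available rule. For the squared loss, the population solution is $\Pi_\theta g^*$, where $\Pi_\theta$ is the projection onto $V_\theta$ in $L^2(p)$. Put $H^\perp=(I-\Pi_{\theta^*})H$, entry by entry. For $\theta=\theta^*+v$,

$$\Pi_\theta g^*-g^*=(I-\Pi_\theta)(a^{*\top}F_\theta-g^*)=a^{*\top}H^\perp v+O(|v|^2).$$

By equation 4.4, the expected excess error of this solution is given by equation 4.3 with $\int_B(a^{*\top}H^\perp v)^2d\sigma$ in place of $v^\top Mv$. Unless $H^\perp\equiv0$, the coarea formula shows that this form is nonzero for almost every $a^*$ with a nonempty boundary. By lemma 4, the only multivariate models that generically avoid this cost under the squared loss are the exponential families.

## 5 Conclusion

We have determined when the fitted parameter affects the linear rules of a Fisher kernel. For multivariate models, invariance of the rules characterizes the α-families. This gives these families a description purely in terms of classification. For scalar data, the Chebyshev families are the only addition. In a multivariate model that is not invariant, the first step generically leaves an error that no second step can remove, and unlabeled data reduce it by the factor $1/(1+r)$.

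Our arguments require an analytic model on a connected sample space, and the learning curve also requires compactness. Models whose score has rank one are covered once they have been reduced to the form in theorem 2. Discrete objects such as sequences are not covered. On a finite sample space, $\mathcal C_\theta$ is locally constant whenever the scores are in general position, so the question there has a different character.

## Appendix A: Proof of Lemma 3

**A.1 General Position.** Let $a_0$ have $k\ge d$ crossings, numbered $0,\dots,k-1$. Let $\mathcal S$ be the finite-dimensional space spanned by the entries of $FF^\top$ and $H$. It contains $V_\theta$.

Through each crossing, draw an analytic arc transversal to $B_{a_0}$ such that no nonzero member of $\mathcal S$ vanishes on a subarc. To obtain it, take a chart onto a Euclidean space and finitely many points in the chart whose evaluations determine the members of $\mathcal S$. Then pass a polynomial curve through these points and through the crossing, with a transversal velocity there.

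For $a$ in a small ball $\mathcal A$ around $a_0$, the boundary $B_a$ meets a short piece of the $i$th arc in exactly one point $x_i(a)$, with arc parameter $t_i(a)$. Write $F_i$ and $H_i$ for the values there, and $F_i'$ for the derivative along the arc. The $F_i$ are distinct, $a^\top F_i'\ne0$, and

$$\nabla_at_i=-F_i/(a^\top F_i').\tag{A.1}$$

We claim that any $d$ of the $F_i$ are independent outside a proper analytic subset of $\mathcal A$. The argument is a local form of the classical trisecant lemma.

Suppose that $j\le d$ of them are dependent throughout $\mathcal A$, with $j$ minimal, and relabel them $F_1,\dots,F_j$. Distinct vectors with first entry one are not parallel, so $j\ge3$. On a smaller ball, $F_j=\sum_{i<j}c_iF_i$ with nonvanishing analytic $c_i$. By equation A.1, $t_1,\dots,t_{j-1}$ form part of a coordinate system. Differentiation gives

$$c_iF_i'\equiv(\partial t_j/\partial t_i)F_j'\pmod{\operatorname{span}(F_1,\dots,F_{j-1})},\qquad i=1,2.$$

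Since $F_2'\notin a^\perp$, we have $\partial t_j/\partial t_2\ne0$. Hence $F_1'\in\mathbb RF_1+L$, where $L=\operatorname{span}(F_2,\dots,F_{j-1},F_2')$ does not contain $F_1$. Vary $t_1$ with the other coordinates fixed. Then $L$ is fixed, and $F_1$ has a constant direction modulo $L$. So $F$ maps a subarc into a subspace of dimension $j\le d$, contrary to the choice of the arc. This proves the claim, and part (i) follows by taking countably many balls.

**A.2 Construction of $\kappa$.** For part (ii), let $k=\max(d+1,4)$. Choose $a_0$ with $k$ crossings such that the flat vectors in every neighborhood of $a_0$ are not a null set. If $a$ is flat, the stacked vectors $(F_i,H_ia)$ span a space of dimension at most $d$. By analyticity, this holds throughout $\mathcal A$.

Pass to a smaller ball, again called $\mathcal A$, on which any $d$ of the $F_i$ are independent. Define an analytic matrix $C(a)$ by $C(a)a=0$ and $C(a)F_i=H_ia$ for $i=1,\dots,d$. The rank condition gives $C(a)F_i=H_ia$ for every $i$. For part (iii), take $k=3$ and use the given $C(a)$. In both cases,

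$$F_0=\sum_{i=1}^dc_iF_i,\qquad c_i\ne0,\qquad\sum_ic_i=1.\tag{A.2}$$

Let $\Xi$ be the set of all points $x_i(a)$ with $a\in\mathcal A$. For $x\in\Xi$, put $s_x(a)=a^\top F(x)$. If $a\in\mathcal A$ and $s_x(a)=0$, then $x$ is one of the $x_i(a)$, and so $H(x)a=C(a)F(x)$.

Put $Y_0(a)=C(a)^\top a$. For fixed $x\in\Xi$, the function $Y_0(a)^\top F(x)-a^\top H(x)a$ vanishes on the hyperplane $s_x=0$. Its gradient there is therefore parallel to $F(x)$. Because $H(x)$ is symmetric, this gradient equals $S(a)F(x)$, where

$$S=(DY_0)^\top-2C$$

and $DY_0$ is the Jacobian matrix. Thus every $F_i$ is an eigenvector of $S(a)$. By equation A.2 the eigenvalues agree, so $S(a)$ acts on $a^\perp$ as an analytic scalar $\lambda(a)$.

Set $Y=Y_0-\lambda a$ and

$$u_x(a)=Y(a)^\top F(x)-a^\top H(x)a.\tag{A.3}$$

Both $u_x$ and its gradient vanish where $s_x=0$. Hence $u_x=s_x^2R_x$ with $R_x$ analytic on $\mathcal A$.

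Recall that $b$ is the first coordinate of $a$. The first row of $H$ is zero, so $\partial_bu_x=F(x)^\top\partial_bY$. At a given $a$, this vanishes for all $x=x_i(a)$, and the $F_i$ span $a^\perp$. Therefore $\partial_bY=2\kappa(a)a$ for an analytic function $\kappa$. Since $\partial_bs_x=1$, we obtain

$$\partial_bu_x=2\kappa s_x,\qquad 2R_x+s_x\partial_bR_x=2\kappa.\tag{A.4}$$

**A.3 Constancy of $\kappa$.** Consider part (iii) first. Here $S(a)$ is linear in $a$. Any segment in $\mathcal A\subset\mathbb R^3$ is orthogonal to some vector $z\ne0$, and $S(a)z=\lambda(a)z$ along it. So $\lambda$ is affine on every segment, and hence on $\mathcal A$. Then $u_x$ is a polynomial of degree at most two and $R_x$ is constant. By equation A.4, $\kappa$ is constant.

For part (ii), differentiate the second identity in equation A.4 at a point where $s_x=0$:

$$2\nabla R_x+(\partial_bR_x)F(x)=2\nabla\kappa.$$

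The first component gives $\partial_bR_x=\frac23\partial_b\kappa$, and so $\nabla R_x=\nabla\kappa-\frac13(\partial_b\kappa)F(x)$.

For an increment $\delta\in\mathbb R^{d+1}$, put $z_i=\delta^\top F_i$. When $x=x_i(a)$, the cubic Taylor term of $u_x(a+\delta)$ is

$$z_i^2\big(\delta^\top\nabla\kappa-\tfrac13(\partial_b\kappa)z_i\big).$$

By equation A.3, this term depends linearly on $F_i$. Equation A.2 therefore yields the polynomial identity

$$3(\delta^\top\nabla\kappa)P_2=(\partial_b\kappa)P_3,\qquad P_l=\Big(\sum_{i=1}^dc_iz_i\Big)^l-\sum_{i=1}^dc_iz_i^l.\tag{A.5}$$

The forms $z_1,\dots,z_d$ are independent, and $P_2\ne0$ because it contains $2c_1c_2z_1z_2$. To prove $\nabla\kappa=0$, it is thus enough to prove $\partial_b\kappa=0$.

Suppose that $\partial_b\kappa\ne0$ on some ball. There $P_3=\phi P_2$, where $\phi=3\delta^\top\nabla\kappa/\partial_b\kappa$. The linear form $\phi$ depends only on $z_1,\dots,z_d$, so we may write $\phi=\sum_iy_ic_iz_i$. For distinct indices $i,j,l$, the coefficients of $z_i^3$, $z_i^2z_j$, and $z_iz_jz_l$ give

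$$\begin{aligned}(c_i-1)(c_i+1-y_ic_i)&=0,\\ y_j(c_i-1)+2y_ic_i&=3c_i,\\ y_i+y_j+y_l&=3.\end{aligned}\tag{A.6}$$

Let $d\ge3$. If $c_i\ne1$, the first two equations give $y_i=1+1/c_i$ and $y_j=1-1/(c_i-1)$ for all $j\ne i$. The third then gives $c_i=-1$. So every $c_i$ equals $\pm1$ and is locally constant. Differentiating equation A.2 in the coordinates $t_1$ and $t_2$ shows that $F_1'$ and $F_2'$ are both parallel to $F_0'$. With $t_2$ fixed, $F_1'$ has a constant direction. Then $F$ maps a subarc into a two-dimensional subspace, a contradiction.

Let $d=2$. By equation A.2, neither $c_i$ equals one. Hence $y_ic_i=c_i+1$, that is, $\phi=z_0+z_1+z_2$. The same argument applies with the fourth crossing in place of $x_0$, and it gives $\phi=z_3+z_1+z_2$. This contradicts $F_3\ne F_0$.

**A.4 Completion of the Proof.** With $\kappa$ constant, equation A.4 shows that $u_x-\kappa s_x^2$ has zero derivative in $b$. It vanishes on the hyperplane $s_x=0$, which is transversal to the $b$ direction. It therefore vanishes near that hyperplane, and by analyticity on all of $\mathcal A$. Thus

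$$a^\top\big(H(x)+\kappa F(x)F(x)^\top\big)a=Y(a)^\top F(x),\qquad a\in\mathcal A,\quad x\in\Xi.$$

Taking the Hessian in $a$ at one point shows that each entry of $H+\kappa FF^\top$ agrees on $\Xi$ with a member of $V_\theta$. The difference belongs to $\mathcal S$ and vanishes on a subarc, so it vanishes on $\mathcal X$. ∎

**Remark.** The fourth crossing cannot be omitted from part (ii). On $(-1,1)$, consider

$$q(x\mid\theta)\propto\exp\big(\theta_1x+\theta_2x^3+3\theta_1^2x^5+3\theta_1\theta_2x^7+\theta_2^2x^9\big)$$

at $\theta=0$. Condition 2.4 fails because $6x^5+\kappa x^2\notin V_0$. A boundary with at most two points is automatically flat. A boundary with three points has the form $x^3=\beta x+\gamma$, with $w\propto(-\beta,1)^\top$. Modulo this equation, the $x^2$ coefficients of $x^5,x^7,x^9$ are $\gamma,2\beta\gamma,3\beta^2\gamma$. So $-6\beta x^5+3x^7$ and $-3\beta x^7+2x^9$ are affine in $x$ on the boundary, and every $a$ is flat.

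## Appendix B: Proof of Theorem 2 for $d=2$

A planar 3-web consists of three pairwise transversal foliations. A linearization is a local diffeomorphism that maps their leaves into lines. The web is hexagonal if it is locally equivalent to three families of parallel lines. We use two classical results, both recalled by Agafonov (2017, section 1).

- A nonhexagonal 3-web has only finitely many linearizations up to projective transformations (Bol, 1930).
- The leaves of a linear hexagonal 3-web, regarded as points of the dual plane, lie on one cubic (Graf & Sauer, 1924).

Let the model be invariant, and suppose that at $\theta_0$ some vector has three crossings $x_0,x_1,x_2$. We first show that, for $\theta$ in a small ball around $\theta_0$, the parameterized plane curves $f_\theta$ are projectively equivalent.

For $(t_1,t_2)$ near $(x_1,x_2)$, the line through $f_\theta(t_1)$ and $f_\theta(t_2)$ crosses the curve again at a parameter $t_0$ near $x_0$. Invariance preserves collinearity, so the function $t_0(t_1,t_2)$ does not depend on $\theta$. The level curves of $t_0,t_1,t_2$ form a 3-web, by equation A.1. For each $\theta$, the map sending $(t_1,t_2)$ to this line is a linearization of the same web. Its leaves are dual to the points of the three arcs of $f_\theta$.

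**B.1 Nonhexagonal Case.** By Bol's theorem and analytic continuation in $x$, the curves $f_\theta$ fall into finitely many projective classes. Choose four points of $\mathcal X$ with no three scores collinear. Normalize each curve by the projective map that sends these four scores to their positions at $\theta_0$. The normalized image of any $x$ is continuous in $\theta$ and takes finitely many values, so it is constant.

**B.2 Hexagonal Case.** By the theorem of Graf and Sauer and analyticity, the curve $f_\theta$ lies on a cubic $P_\theta=0$, and indeed on one irreducible component of it. That component is not a line and contains three distinct collinear points. So the cubic is irreducible, and the three points are smooth points of it. The cubic is unique, and $P_\theta$ can be chosen analytic in $\theta$.

Let $E_\theta$ be the smooth part of the complex projective cubic. The differential $\omega_\theta=df_1/(\partial P_\theta/\partial f_2)$ identifies $E_\theta$ with $\mathbb C$ modulo a discrete group of periods. This group has rank 2, 1, or 0 according as the cubic is smooth, nodal, or cuspidal.

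By Abel's theorem, the pullbacks $\eta_i(t_i)\,dt_i$ of $\omega_\theta$ to the three arcs sum to zero on the web. Such a relation is unique up to a constant. Indeed, the ratios of corresponding terms in two relations must coincide, and they depend on different $t_i$. After rescaling $\omega_\theta$, the pullbacks are therefore independent of $\theta$. Parameterize the arcs as $x_i(z)$, with $x_i(0)=x_i$, so that each pullback is $dz$.

Let $\varphi_\theta:\mathbb C\to E_\theta$ be the covering with $\varphi_\theta^*\omega_\theta=dz$ and $\varphi_\theta(0)=f_\theta(x_0)$. It is the flow of the vector field dual to $\omega_\theta$, so it is analytic in $(z,\theta)$. For small real $z$, we have $\varphi_\theta(z)=f_\theta(x_0(z))$, and the matrix $\partial\varphi_\theta(z)/\partial\theta$ is a Hessian. By the identity theorem, this matrix is symmetric wherever $\varphi_\theta(z)$ is finite.

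Suppose that $\varphi_{\theta_1}(c)=f_{\theta_1}(x_i)$ for some $c\in\mathbb C$ and some $\theta_1$. The implicit function theorem extends $c$ to a function $c(\theta)$ near $\theta_1$ such that

$$\varphi_\theta(c(\theta)+z)=f_\theta(x_i(z))\tag{B.1}$$

for small real $z$. Differentiating in $\theta$ shows that $\varphi_\theta'(c+z)(\nabla_\theta c)^\top$ is a difference of symmetric matrices. If $\nabla_\theta c\ne0$, every tangent of the arc is parallel to $\nabla_\theta c$, and the curve is a line. Hence $\nabla_\theta c=0$.

For fixed $c$ and $i$, the set of $\theta$ with $\varphi_\theta(c)=f_\theta(x_i)$ is consequently open and closed. So the period group and the preimages of the three collinear points do not depend on $\theta$. The map $\varphi_\theta\circ\varphi_{\theta_0}^{-1}$ is then an isomorphism of the cubics, extending over the node or cusp if there is one, and it carries a line section to a line section. A plane cubic is embedded by the complete linear system of a line section, so this isomorphism is projective. By equation B.1 and analyticity, it sends $f_{\theta_0}(x)$ to $f_\theta(x)$ for all $x$.

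**B.3 Completion of the Proof.** In both cases the projective map is determined by four real points in general position. Thus

$$F_\theta(x)=\rho_\theta(x)A_\theta F_{\theta_0}(x),$$

where $\rho_\theta(x)\ne0$ and $A_\theta$ is real, invertible, and analytic in $\theta$. Differentiation along $v$ gives

$$Hv=(\partial_v\log|\rho|)F+(\partial_vA)A^{-1}F.$$

On $B_a$, we obtain $v^\top Ha=a^\top(\partial_vA)A^{-1}F$. This is equation 2.3 with $C(a)$ linear in $a$. Lemma 3(iii) applies at every $\theta$ near $\theta_0$, and lemma 4 shows that the model is an α-family. ∎
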